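# Fairness in the Decision Space Can Beat Every Unary Unbiased Algorithm Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity mechanisms in evolutionary multi-objective optimization compare individuals either by their objective vectors or by their decision vectors. We compare these two sources of information for algorithms whose only variation operator is unbiased mutation. We construct a bi-objective function on $n$ bits that Global FEMO$_{ds}$, a simple algorithm using fairness in the decision space, optimizes in expected time $O(n^3)$. Every unary unbiased black-box algorithm needs time $2^{\Omega(n)}$ on it with overwhelming probability, whatever its population size, mutation rates and objective-based selection rules. Global FEMO$_{ds}$ uses the decision space only to detect duplicates. We show that this information is always enough: with duplicate tests, one-bit mutation simulates any black-box algorithm, up to a random relabeling of the hypercube, with $O(n^3)$ expected evaluations per step. The simulation needs no duplicate tests if distinct points at Hamming distance at most 4 never share an objective vector. The constant 4 cannot be replaced by 3.

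## 1 Introduction

A multi-objective evolutionary algorithm (MOEA) has to decide which of its individuals deserve further offspring. Most MOEAs base this decision on objective vectors alone, for instance through the crowding distance of NSGA-II [5] or the density estimator of SPEA2 [21]. Others also compare decision vectors. The basic question for a designer is whether the second kind of mechanism can achieve anything that a sufficiently clever mechanism of the first kind cannot.

Friedrich, Horoba and Neumann [13] compared the two kinds for the concept of fairness of Laumanns, Thiele and Zitzler [14], which gives priority to individuals with few offspring. Their algorithms Global FEMO$_{ds}$ and Global FEMO$_{os}$ count offspring per decision vector and per objective vector, respectively, and each is superpolynomially faster than the other on some function. There are further comparisons of particular mechanisms in single-objective optimization [12, 18], and recent work shows that diversity in the decision space can assist crossover in MOEAs [2, 16]. Results of this type leave open whether the losing mechanism lacked information or merely used it badly.

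Mutation-based algorithms that select by objective vectors alone are captured by the unary unbiased black-box model of Lehre and Witt [15]. This model is surprisingly strong. It admits polynomial-time algorithms for extreme jump functions [8] and, counting evaluations only, for an NP-hard partition problem [7]. Operators of higher arity are known to give polynomial speed-ups [10, 11], and operators of unbounded arity recover the unrestricted model [17]. Dang, Opris and Sudholt [4] proved an exponential advantage of crossover over a large class of mutation-based MOEAs, but that class is elitist.

In this paper we show that the two kinds of information differ exponentially in power, and we identify the source of the difference. First, we give a function that the unmodified Global FEMO$_{ds}$ optimizes in expected time $O(n^3)$, while all unary unbiased algorithms need exponential time. The lower bound allows unlimited memory, non-elitist selection and algorithms tailored to the function. The winning algorithm uses standard bit mutation, and its only access to the decision space is the test whether an offspring is already in the population. Second, we prove that duplicate tests are as powerful as any other use of the decision space, up to a factor $O(n^3)$ and a random relabeling of the hypercube. Third, we show that even duplicate tests are dispensable, in the same sense, on all functions without ties between points at distance at most 4. Our hard function has no ties at distance at most 3, so this threshold is exact.

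Two ideas come from other areas. The lower bound uses the fact that anonymous local observations cannot distinguish coverings of the same graph, which goes back to Angluin [1]. Its twisted and untwisted gadgets are reminiscent of those of Cai, Fürer and Immerman [3]. The simulation recovers coordinates from the 4-cycles of the hypercube, a familiar device in network orientation (see [19]). The new task is to build a landscape on which offspring counters detect a twist that no unbiased mutation reveals.

Section 2 introduces the algorithms. Section 3 presents the function and the lower bound, and Section 4 analyzes Global FEMO$_{ds}$ on it. The simulation and the threshold are the subject of Section 5. We close with open questions.

## 2 Algorithms

Let $\mathbb B=\{0,1\}$. We maximize functions $f:\mathbb B^n\to\mathbb R^m$. A vector *weakly dominates* another if it is at least as large in every coordinate, and it *dominates* the other if the two also differ. We use the same terms for decision vectors via $f$. The Pareto front $\mathcal F_f$ consists of the non-dominated vectors of $f(\mathbb B^n)$. The *optimization time* $T(A,f)$ of an algorithm $A$ is the number of evaluations until every vector of $\mathcal F_f$ has been seen. We write $H$ for the Hamming distance, $\bar x$ for the complement of $x$, and $|x|_0,|x|_1$ for its numbers of zeros and ones.

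The following algorithm is from [13].

**Algorithm 1** (Global FEMO$_{ds}$). Draw $x\in\mathbb B^n$ uniformly, set $P=\{x\}$ and $c(x)=0$, and repeat these steps.

1. Select a parent $x$ uniformly among the members of $P$ with the smallest counter, and increase $c(x)$ by one.
2. Obtain $x'$ by flipping each bit of $x$ independently with probability $1/n$.
3. If a member of $P$ dominates $x'$, reject $x'$ and return to step 1.
4. If $x'\notin P$, set $c(x')=0$.
5. Remove all members weakly dominated by $x'$, and insert $x'$.

In Global FEMO$_{os}$ the counters belong to objective vectors, and the test in step 4 is $f(x')\notin f(P)$. Global SEMO selects parents uniformly from $P$.

We compare three classes of algorithms. All may be randomized and may use unlimited memory and computation.

**Definition 1.** A *black-box algorithm* may evaluate arbitrary points, chosen on the basis of all earlier points and their objective vectors.

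An *objective-space algorithm* does not see the points. In each step it either samples a uniform point, or it chooses the index of an earlier point and a number $\kappa$ and flips $\kappa$ uniformly chosen distinct bits of that point. It learns only the objective vector of the result.

An *algorithm with duplicate tests* works in the same way, but also learns which earlier points are equal to the new one.

Every unary unbiased operator can be realized by drawing a random $\kappa$ and flipping $\kappa$ uniformly chosen bits [9, Lemma 1]. Hence objective-space algorithms are exactly the unary unbiased algorithms of [15], applied to vector-valued functions. They include Global SEMO and Global FEMO$_{os}$. They also include NSGA-II and SPEA2 with unbiased mutation, provided that these use neither crossover nor the removal of duplicate decision vectors. Archives, restarts and adaptive mutation rates are allowed. Global FEMO$_{ds}$ is an algorithm with duplicate tests.

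A *relabeling* $\alpha$ of $\mathbb B^n$ is a permutation of the bit positions followed by the XOR with a fixed string. An algorithm $A$ is *invariant* if $T(A,f\circ\alpha)$ and $T(A,f)$ have the same distribution for all $f$ and $\alpha$. Global FEMO$_{ds}$ is invariant. So are uniformly initialized algorithms that use unbiased mutation and uniform crossover and select by objective vectors and Hamming distances.

## 3 Limits of Mechanisms in the Objective Space

The hard function is built on a symmetry of the 4-dimensional hypercube. For $y\in\mathbb B^4$ let $[y]=\{y,\bar y\}$ be its *class*, and let $\|y\|=\min\{|y|_0,|y|_1\}$. There are four classes of even and four of odd parity. Every string has exactly one Hamming neighbor in each class of the other parity, so the classes form the complete bipartite graph $K_{4,4}$. We use two of its cycles, with positions numbered $0,1,2,3$:

$$C_0=([0000],[1000],[1100],[0100]),\qquad C_1=([0000],[1000],[1010],[0100]).$$

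The eight strings belonging to $C_0$ induce two disjoint 4-cycles in the hypercube, each meeting every class of $C_0$ once. The eight strings belonging to $C_1$ induce the single cycle

$$0000,\ 1000,\ 1010,\ 1011,\ 1111,\ 0111,\ 0101,\ 0100,$$

on which complementary strings are opposite each other. We call $C_1$ *twisted*. Let $\tau$ be the permutation of the classes that exchanges $[1100]$ and $[1010]$ and fixes the others. It exchanges $C_0$ and $C_1$ and preserves parity and $\|\cdot\|$.

Assume $n=16L$. We split $x\in\mathbb B^n$ into $L$ *blocks* $(u,y,s,d)\in\mathbb B^4\times\mathbb B^4\times\mathbb B^6\times\mathbb B^2$ and define the involution

$$\varphi(u,[y],s,d)=(\bar u,\tau[y],s,d).$$

Two strings are *equivalent* if, in each block, their tuples $(u,[y],s,d)$ are equal or are exchanged by $\varphi$. Let $\rho(x)\in[0,1)$ be the lexicographically smallest string equivalent to $x$, read as a binary fraction. Thus $\rho(x)=\rho(x')$ exactly if $x$ and $x'$ are equivalent.

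For $0\le k\le3$ put $s_{0,k}=1^k0^{6-k}$ and $s_{1,k}=0^31^k0^{3-k}$. We distinguish five types of blocks. All of them require $u=h^4$ for some $h\in\mathbb B$. The parameter $r\in\mathbb B$ is called the *side*.

| type | $y$ | $s$ | $d$ | value |
|---|---|---|---|---|
| fresh | in $[0000]$ | $0^6$ | $00$ | $(5,5)$ |
| corridor | in $[0000]$ | $s_{r,k}$, $k\in\{1,2\}$ | $00$ | $(10+k,\,1)$ |
| room | in class $j$ of $C_{h\oplus r}$ | $s_{r,3}$ | $00$ | $(13+j,\,4-j)$ |
| leaving | arbitrary | $s_{r,k}$ with $k-\lVert y\rVert<3$ | $11$ | $(v,v)$, $v=19+k-\lVert y\rVert+\rho(x)$ |
| finished | in $[0000]$ | $s_{r,3}$ | $11$ | none |

For $r=1$ the two coordinates of the value are exchanged. A finished block is *correct* if $h\oplus r=1$, that is, if its side is the one with the twisted room.

A string is *well-formed of stage* $i<L$ if its first $i$ blocks are finished, block $i+1$ has one of the first four types, and all later blocks are fresh. We call block $i+1$ *active*, and we call the string a *hub* if its active block is fresh. A string is well-formed of stage $L$ if all blocks are finished.

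Let $D(x)$ be the number of blocks with $d=11$. Let $Z(x)$ be the sum of $\|u\|+\|y\|+|s|_1+|d|_1$ over all blocks, which is the distance from $x$ to the nearest hub of stage 0. With $w(x)=\rho(x)-(n+1)D(x)-Z(x)$, the function $\mathit{TR}$ (*Twisted Rooms*) is

$$
\mathit{TR}(x)=\begin{cases}
(w(x),w(x)) & x\text{ is not well-formed},\\
(30i,30i)+\text{value of the active block} & x\text{ has stage }i<L,\\
(30L,30L) & x\text{ has stage }L\text{ and fewer than }0.6L\text{ correct blocks},\\
(30L+1,30L+1) & x\text{ has stage }L\text{ and at least }0.6L\text{ correct blocks}.
\end{cases}
$$

The Pareto front is $\{(30L+1,30L+1)\}$. Every well-formed string dominates every string that is not well-formed.

Each stage $i<L$ splits into six *levels*. The lowest is the *working level*, where the active block is fresh, a corridor or a room. It is followed by five levels with a leaving block, ordered by $k-\|y\|\in\{-2,\dots,2\}$. We order all levels by stage first and regard stage $L$ as the highest level. A string of a higher level dominates all strings of lower levels.

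Within a working level, hubs are incomparable with all other strings, and the two sides are incomparable with each other. On each side, $k=2$ dominates $k=1$, and all room strings dominate the corridor. The four objective vectors of a room are mutually incomparable.

Informally, each stage offers two rooms, and the hidden bit $h$ determines which one is twisted. Flipping the two bits of $d$ leaves the working level and records the side of the parent. To reach the optimum, an algorithm has to choose the twisted room noticeably more often than by guessing. The first theorem shows that objective vectors are of no help in this choice.

**Theorem 1.** *Every objective-space algorithm finds the Pareto front of $\mathit{TR}$ within $t$ evaluations with probability at most $t\,e^{-n/800}$. In particular, its optimization time is $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* Let $\pi(x)$ be obtained from $x$ by replacing each $y$ by $[y]$. For $I\subseteq\{1,\dots,L\}$, let $\varphi_I$ apply $\varphi$ to the blocks with index in $I$.

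Let $g$ agree with $\mathit{TR}$, except that $g=(30L,30L)$ on all of stage $L$. The map $\varphi$ preserves the type of a block, its parameters $r,k,j$, and the quantities $D,Z,\rho$. Therefore $g(x)$ depends only on $\pi(x)$ and is invariant under every $\varphi_I$.

**Claim 1.1.** *Let $x'$ arise from $x$ by flipping $\kappa$ uniformly chosen bits. Then $\Pr[\pi(x')=b]=Q_\kappa(\pi(x),b)$ for a kernel $Q_\kappa$ with $Q_\kappa(\varphi_Ia,\varphi_Ib)=Q_\kappa(a,b)$ for all $I,a,b$.*

*Proof of Claim 1.1.* Condition on the number of flips in each part $u,y,s,d$ of each block. The flipped sets are then independent and uniform. Flipping bits of $u$ commutes with complementing $u$, and $\varphi$ does not affect $s$ or $d$.

In $y$, zero or four flips preserve the class. One or three flips yield a uniformly random class of the other parity. Two flips yield a uniformly random one of the three other classes of the same parity. These rules depend only on $[y]$ and are invariant under every parity-preserving permutation of the classes, in particular under $\tau$. $\square$

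Run the algorithm on $g$, and let $x_1,x_2,\dots$ be the evaluated points. Its decisions depend only on its own random bits and on the values of $g$. Moreover, the image under $\pi$ of a uniform point is uniform. By Claim 1.1 and induction on $t$, the sequences $(\pi(x_1),\dots,\pi(x_t))$ and $(\varphi_I\pi(x_1),\dots,\varphi_I\pi(x_t))$ have the same distribution for every $I$.

On a string of stage $L$, the map $\varphi_I$ reverses the correctness of exactly the blocks in $I$. Choosing $I$ uniformly and independently of the run, we obtain from Hoeffding's inequality that each $x_t$ is optimal for $\mathit{TR}$ with probability at most

$$\Pr[\mathrm{Bin}(L,1/2)\ge0.6L]\le e^{-L/50}=e^{-n/800}.$$

The runs on $g$ and $\mathit{TR}$ coincide until such a point is evaluated. A union bound completes the proof. $\square$

## 4 The Strength of Fairness in the Decision Space

Global FEMO$_{ds}$ stores one point per objective vector, so it holds at most four points of a room. In the untwisted room these points close up to a 4-cycle. One-bit mutations within the room then produce only duplicates, and the counters grow. In the twisted room the four points can never close up. Some new point is always one flip away, and creating it resets a counter. The twisted room therefore attracts almost all mutations. The starvation of other individuals, which appears in [13] as a drawback of fairness, is what reveals the hidden bit.

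**Theorem 2.** *The expected optimization time of Global FEMO$_{ds}$ on $\mathit{TR}$ is $O(n^3)$.*

*Proof.* We assume that $n$ is large and ignore rounding. A specific set of $\kappa\ge1$ bits, and no other bit, is flipped with probability between $1/(en^\kappa)$ and $1/n^\kappa$.

Once the population contains a well-formed point, all its members have the same level. Whenever the level increases, the population consists of the new point alone, with counter 0. Outside the working levels all objective vectors lie on the diagonal, so the population has size one there.

A mutation of a point of stage $i$ is *effective* if the offspring is well-formed of stage at least $i$. All other offspring of that point are rejected.

**Claim 2.1.** *Let $x$ have stage $i$, and let $x'$ be its offspring. For every constant $\lambda\ge1$ and $\kappa\in\{1,2,3\}$,*

$$\mathrm E\big[\lambda^{H(x,x')}\cdot\mathbf 1\{\text{the mutation is effective and }H(x,x')\ge\kappa\}\big]=O(n^{-\kappa}).$$

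*If $i<L$ and we condition on $x'$ having a stage larger than $i$, then $x'$ agrees with $x$ outside block $i+1$ with probability $1-O(1/n)$.*

*Proof of Claim 2.1.* Put $q=\lambda/n$. The expectation is at most the sum of $q^{H(x,z)}$ over all well-formed $z$ of stage $i'\ge i$ with $H(x,z)\ge\kappa$.

Fix $i'$ and call the block positions $i+1$, $i+2$ and $i'+1$ *special*, as far as they exist. At every other position, both $x$ and $z$ have a fresh or finished block. Two such blocks are equal or have distance at least 4. Summing over the non-special positions therefore gives a factor of at most $(1+2^{16}q^4)^L=1+O(n^{-3})$, where the term 1 corresponds to changing none of them.

The special positions have $O(1)$ possible contents. Hence each of the cases $i'=i$ and $i'=i+1$ contributes $O(q^\kappa)+O(n^{-3})$. If $i'\ge i+2$, block $i+2$ changes from fresh to finished, and the contribution is $O(q^4)$. There are at most $L$ such values of $i'$, which proves the first statement.

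The offspring has a larger stage exactly if two independent events occur: block $i+1$ becomes finished, and the remaining blocks complete a finished block $i+1$ to a well-formed string of stage larger than $i$. The second event occurs without any change of the remaining blocks with probability at least $1/e$. It occurs with a change with probability $O(1/n)$. To see this, replace block $i+1$ of $x$ by a finished block, note that this block stays unchanged with probability at least $1/e$, and apply the first statement with $\kappa=1$. $\square$

The next claim is the core of the analysis.

**Claim 2.2.** *Suppose that the first individual of stage $i<L$ is a hub. Then, with probability $1-O(n^{-0.1})$, block $i+1$ is correct in the first individual of a later stage.*

*Proof of Claim 2.2.* Let $x^*$ be the hub, let its active block be $(h^4,y^*,0^6,00)$, and put $r=1\oplus h$. We consider two sets of points that agree with $x^*$ except in the parts $y$ and $s$ of the active block.

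- The *ring* consists of the eight room points of side $r$. They form a cycle on which opposite points have the same objective vector.
- The nine *outer points* are $x^*$, the four corridor points with $y=y^*$, and the four room points of side $1-r$ whose part $y$ lies on the 4-cycle through $y^*$.

The *working period* lasts until the step that creates a point of a higher level, including that step. Put $N=n^{2.1}$ and $K=n^{1.1}$. We exclude five events concerning the steps of this period.

1. The period has more than $N$ steps.
2. Among the first $N$ steps, an effective mutation flips at least three bits.
3. Among the first $N$ steps, more than $n^{0.2}$ effective mutations flip at least two bits.
4. Among the first $n^{1.5}$ steps whose parent is not on the ring, an effective mutation flips at least two bits.
5. For some step $t\le N$, some member $z$ of the population before step $t$, and some Hamming neighbor $z'$ of $z$, the point $z$ is selected $K$ times from step $t$ on without producing $z'$.

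Flipping only the two bits of the active part $d$ ends the period, whichever parent is selected. So event 1 has probability at most $\exp(-n^{0.1}/e)$. By Claim 2.1 and Markov's inequality, events 2, 3 and 4 have probabilities $O(n^{-0.9})$, $O(n^{-0.1})$ and $O(n^{-0.5})$. A working level has 13 objective vectors, so event 5 has probability at most $13Nn\exp(-K/(en))$. We assume from now on that none of these events occurs.

Let $S$ be the longest initial segment of the period in which at most $n^{1.5}$ steps have a parent off the ring. We show that $S$ contains only $O(n^{1.3})$ such steps. It follows that $S$ is the whole period.

An effective one-bit flip of an outer point gives an outer point or a ring point. The latter is possible only from the corridor point with $s=s_{r,2}$. An effective flip of at most two bits of a ring point gives a ring point, or gives a corridor point dominated by the parent, or flips exactly the active part $d$. Since events 2 and 4 are excluded, the population consists of outer points and ring points during $S$, until the period ends.

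The outer points have pairwise different objective vectors, and none of these occurs on the ring. An outer point therefore leaves the population only when it is dominated, and then it never returns. So its counter is initialized at most once. If $\Gamma$ is the largest counter value during $S$, then at most $9\Gamma$ steps of $S$ have a parent off the ring.

To bound $\Gamma$, divide $S$ into *epochs*. An epoch ends whenever a ring point or a corridor point of side $r$ is inserted that was not in the population before the step. For each epoch we choose a *guide*: a member with a Hamming neighbor whose creation would end the epoch.

In the first three epochs, the guides are $x^*$ and the two corridor points of side $r$, in this order. Afterwards the population contains between one and four ring points. Some of them has a ring neighbor outside the population and can serve as the guide. We take the most recently inserted ring point whenever it qualifies.

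The guide stays in the population until its epoch ends. It is selected at most $K$ times in the epoch, because event 5 is excluded. Every parent has a smallest counter. So if the guide starts with counter $c_0$, no counter is raised above $c_0+K$ during the epoch. We have $c_0=0$ unless the epoch starts with the insertion of a ring point whose two ring neighbors are both present. Call such an insertion a *merge*. By induction over the epochs,

$$\Gamma\le(1+\text{number of merges})\cdot K.$$

We count merges by following the number of arcs, that is, connected components, that the population forms on the ring. This number is 1 after the first ring insertion and never drops below 1. Consider a later insertion of a new ring point $z$, which removes the opposite point $z^\circ$ if that is present. For each present neighbor of $z$, the opposite neighbor of $z^\circ$ is absent. There are three cases.

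- If both neighbors of $z$ are present, two arcs are joined and $z^\circ$ is absent or isolated. The number of arcs decreases.
- If exactly one neighbor is present, $z$ extends an arc and removing $z^\circ$ splits no arc. The number does not increase.
- If no neighbor is present, the number increases by at most 2. The corridor of side $r$ has already disappeared, so the parent is a ring point not adjacent to $z$. The mutation has thus flipped two bits.

The last case occurs at most $n^{0.2}$ times, since event 3 is excluded. Hence there are at most $2n^{0.2}$ merges, and $\Gamma=O(n^{1.3})$. This proves that $S$ is the whole period.

The last step of the period is effective and flips both bits of $d$. As events 2 and 4 are excluded, its parent is on the ring and no other bit is flipped. Block $i+1$ of the offspring has $u=h^4$ and $s=s_{r,3}$. If this block is finished, it is correct.

Otherwise the population is a single point whose active block is leaving, with $\|y\|\in\{1,2\}$. The only accepted one-bit flips decrease $\|y\|$, and such a flip occurs with probability at least $1/(en)$ per step. Effective flips of several bits have probability $O(n^{-2})$. So with probability $1-O(1/n)$ the block becomes finished without a change of $u$ or $s$, and it is then correct. $\square$

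We now combine the stages.

**Claim 2.3.** *Stage $L$ is reached after an expected number of $O(n^3)$ steps. Its first individual is optimal with probability at least $1-e^{-0.033L}$.*

*Proof of Claim 2.3.* While the single individual is not well-formed, the integer $(n+1)D+Z$ never increases. In particular, $D$ never increases. Some one-bit flip decreases $Z$ without increasing $D$. As $(D,Z)$ takes $O(n^2)$ values, a well-formed point is found in expected time $O(n^3)$. Let $i_0$ be its stage.

The initial value of $D$ has distribution $\mathrm{Bin}(L,1/4)$. By Hoeffding's inequality it exceeds $0.38L$ with probability at most $e^{-0.0338L}$. The expected number of mutations in this first phase that flip at least $L/200$ bits is at most $O(n^3)(200e/L)^{L/200}=2^{-\omega(n)}$. Apart from these two events, $i_0\le0.385L$.

Every point below stage $L$ can reach a higher level by flipping at most two bits. There are $6L$ levels below stage $L$, so the second phase, which lasts until stage $L$ is reached, has expected length at most $6L\cdot en^2=O(n^3)$. By Chernoff bounds, it exceeds $n^{3.5}$ steps with probability $2^{-\omega(n)}$.

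Let $\Delta$ be the total number of bits flipped in those effective mutations of the second phase that flip at least three bits. Apply Claim 2.1 with $\lambda=e^{10}$. The contribution $\Delta'$ of the first $n^{3.5}$ steps satisfies

$$\mathrm E[e^{10\Delta'}]\le(1+O(n^{-3}))^{n^{3.5}}=e^{O(\sqrt n)}.$$

Markov's inequality now gives $\Pr[\Delta>L/100]\le e^{-L/10+O(\sqrt n)}+2^{-\omega(n)}$.

Call a visited stage $i<L$ *bad* in either of two cases: the mutation that leaves it changes a block other than $i+1$, or the stage is entered at a hub and left with an incorrect block $i+1$. Given the run up to its first individual, a stage is bad with probability at most $p=O(n^{-0.1})$, by Claims 2.1 and 2.2. The number $B$ of bad stages therefore exceeds $L/400$ with probability at most $2^Lp^{L/400}=2^{-\omega(n)}$.

A visited stage other than the first is entered at a hub unless the previously visited stage was bad. So at most $2B+1$ visited stages are left with an incorrect block.

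Consider the first individual of stage $L$ and its line of ancestors, which passes through the first individual of every visited stage. Any further incorrect block has index at most $i_0$, or belongs to a skipped stage, or was changed after it had been finished. In the last two cases, an effective mutation flipped at least four bits of that block. Outside the exceptional events above, the number of incorrect blocks is thus at most

$$i_0+2B+1+\Delta/4\le0.3925L+1\le0.4L.$$

The exceptional probabilities sum to at most $e^{-0.033L}$. $\square$

It remains to handle runs in which the first individual of stage $L$ is not optimal. The points of stage $L$ form a coset of a subgroup $G\cong\mathbb Z_2^{3L}$ of $(\mathbb B^n,\oplus)$. The generators complement one part $u$, $y$ or $s$ and have at most six ones. Until the optimum is found, an offspring is accepted exactly if it lies in this coset. So the individual performs a random walk on $G$.

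This walk stays in place with probability at least $1/2$ and uses each generator with probability at least $1/(en^6)$. Its nontrivial eigenvalues therefore lie in $[0,1-2/(en^6)]$. After $n^8$ steps from any start, every point has probability at least $1/(2|G|)$.

The fraction of optimal points in the coset is $\Pr[\mathrm{Bin}(L,1/2)\ge0.6L]=e^{-(\gamma+o(1))L}$, where $\gamma=0.6\ln1.2+0.4\ln0.8<0.0202$. The expected remaining time is thus at most $n^8e^{0.021L}$. By Claim 2.3, these runs contribute at most $n^8e^{-0.012L}=o(1)$ to the expected optimization time. $\square$

## 5 When the Decision Space Is Needed

Theorems 1 and 2 show that duplicate tests can be decisive. One might expect further exponential gains from richer information, such as Hamming distances, or from crossover. The next theorem rules this out for invariant algorithms, and for the worst case over any class of functions that is closed under relabeling.

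**Theorem 3.** *For every black-box algorithm $A$ there is an algorithm $A'$ with duplicate tests that samples one uniform point, afterwards flips only single bits, and satisfies for every $f:\mathbb B^n\to\mathbb R^m$*

$$\mathrm E[T(A',f)]\le 1+n(1+\ln n)+2n^3\,\mathrm E[T(A,f\circ\alpha)],$$

*where $\alpha$ is a uniformly random relabeling. If $A$ is invariant, the last expectation equals $\mathrm E[T(A,f)]$.*

*Proof.* The algorithm $A'$ samples $x_0$ and mutates it until $n$ different neighbors have appeared. This takes at most $n(1+\ln n)$ steps in expectation. Let $z_1,\dots,z_n$ be the neighbors in order of appearance, and define

$$\alpha(x)=x_0\oplus\bigoplus_{j:\,x_j=1}(x_0\oplus z_j).$$

The order of appearance is uniform and independent of $x_0$, so $\alpha$ is a uniform relabeling. Now $A'$ runs $A$ and answers each query $x$ by producing the point $\alpha(x)$.

Let $j_1<\dots<j_k$ be the positions of the ones in $x$. For $a\le b$, let $p_{a,b}$ be the image under $\alpha$ of the string with ones exactly in positions $j_a,\dots,j_b$, and put $p_{a,a-1}=x_0$. The points $p_{a,a}=z_{j_a}$ are available, and the goal is $p_{1,k}$. We construct the points in order of increasing $b-a$.

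For $a<b$, the points $p_{a,b-1}$ and $p_{a+1,b}$ have distance 2. They have exactly two common neighbors, namely $p_{a+1,b-1}$ and $p_{a,b}$. Mutate the two points alternately until some point other than $p_{a+1,b-1}$ has been produced from both. Duplicate tests detect this event, and the point must be $p_{a,b}$.

Each of the two parents produces $p_{a,b}$ after $n$ trials in expectation, so the expected cost is at most $4n$. Given the past, the whole query therefore costs at most

$$4n\binom k2\le2nk^2\le2n^3\tag{1}$$

evaluations in expectation. The functions $f$ and $f\circ\alpha$ have the same Pareto front, and $A'$ has seen every objective vector that $A$ has seen. Summing (1) over the queries proves the theorem. $\square$

Call $f$ *$k$-separating* if $f(x)\ne f(x')$ whenever $1\le H(x,x')\le k$. Injective functions have this property for every $k$. The next theorem determines for which $k$ the objective space can take over the role of the decision space.

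**Theorem 4.**

1. *For every black-box algorithm $A$ there is an objective-space algorithm $A'$ that satisfies the bound of Theorem 3 on all 4-separating functions.*
2. *No such statement holds for 3-separating functions, even with two objectives, an invariant algorithm $A$, and an arbitrary polynomial in place of $2n^3$.*

*Proof.* The simulation uses duplicate tests in three situations. It compares two neighbors of $x_0$. It compares an offspring of $p_{a,b-1}$ or $p_{a+1,b}$ with their common neighbor $p_{a+1,b-1}$. Finally, it compares an offspring of $p_{a,b-1}$ with an offspring of $p_{a+1,b}$. In each case the two points have distance 0, 2 or 4. On a 4-separating function they are equal exactly if their objective vectors are equal. This proves the first statement.

By Theorems 1 and 2, the second statement follows once we show that $\mathit{TR}$ is 3-separating. Let $x\ne x'$ satisfy $\mathit{TR}(x)=\mathit{TR}(x')$.

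If $x$ is not well-formed or its active block is leaving, then the same holds for $x'$, and the fractional part of the objective value gives $\rho(x)=\rho(x')$. The strings are equivalent, so some block has complementary parts $u$ or complementary parts $y$.

Otherwise the objective vector determines the stage and, below stage $L$, the type and the parameters $r,k,j$ of the active block. A block in which $x$ and $x'$ differ then has complementary parts $u$, complementary parts $y$, or the parts $s_{0,3}$ and $s_{1,3}$. In all cases $H(x,x')\ge4$. $\square$

In particular, on injective functions no invariant algorithm, with or without crossover, is more than polynomially faster than the best objective-space algorithm. The theorem also extends the phenomenon found for the partition problem in [7] to a broad class of problems.

**Corollary 5.** *Let $k\ge1$ be constant. There is an objective-space algorithm with expected optimization time $O(n^{k+1}+n^3|\mathcal F_f|)$ on every 4-separating function $f$ whose objectives are polynomials of degree at most $k$.*

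*Proof.* The objectives of $f\circ\alpha$ also have degree at most $k$. They are therefore determined by their values on the $O(n^k)$ strings with at most $k$ ones. By (1), each of these values costs $O(n)$ evaluations. The algorithm then computes one preimage of each Pareto optimal vector and produces it with $O(n^3)$ evaluations. $\square$

As usual in black-box complexity [6, 20], the bound counts evaluations and not the computation between them.

## 6 Conclusions

The two fairness mechanisms of [13] are incomparable as algorithms, but the information behind them is strictly ordered. Fairness in the decision space can be exponentially faster than every algorithm that combines unbiased mutation with selection by objective vectors (Sections 3 and 4). Duplicate tests already give the full power of invariant black-box optimization, up to a polynomial factor. A superpolynomial advantage requires ties between nearby points, and distance 4 is the exact threshold (Section 5).

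These results have limits. The function $\mathit{TR}$ is artificial, and we have not optimized its constants. The lower bound does not cover crossover or biased mutation. The simulation stores dominated points and is not meant as a practical MOEA.

It remains open whether a superpolynomial gap also occurs on a classical problem with many ties, such as unweighted MAX-SAT, and what the optimal overhead in Theorem 3 is. It would also be interesting to know whether the removal of duplicates gives the mutation-based NSGA-II an exponential advantage over all objective-space algorithms on some function.
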